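# When replicas predict the lifetime of a metastable spiking network

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica-mean-field (RMF) approach replaces a spiking network by many copies of it, between which every spike is rerouted at random. Yu and Taillefumier proposed to obtain the transition rates of metastable networks of exponential neurons from the large deviations of such replicas. We determine when this proposal is right for sparsely firing networks with fixed random wiring and synapses of order one. Our networks have $N$ neurons per population, connection probability $1/R\to0$, mean degree $d=N^{\alpha+o(1)}$ with $\alpha>0$, and base rates of order $1/d$. Let $T$ be the exit time from a well of the RMF dynamics. We prove that $\log T\sim VR$, with an explicit variational barrier $V$, for the network of $R$ replicas. The same law holds under fixed wiring if the network is purely inhibitory or its neurons have a fixed dead time. Without a dead time, suppose that the largest weight $\mu$ is positive and occurs within a population. Then the bursts of single neurons open a second way out. For $\alpha=1$ we prove that $\log T\sim\min\{VR,\ \mu^{-1}\log N\log R\}$, so the replica prediction fails beyond $R\sim\log N\log\log N/(\mu V)$. When $1/\alpha$ is not an integer, $\log T$ is only of order $(\log N)^{\lceil1/\alpha\rceil}$.

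## Author summary

Neural circuits hold patterns of activity for long periods and then switch. One way to compute how long a pattern lasts is to pretend that the wiring is redrawn at every spike. We ask whether this gives the right answer for a large, sparsely firing network whose random wiring is drawn only once. On a logarithmic scale it does, provided that the neurons are inhibitory or have a dead time. The lifetime is then set by the connection probability. Otherwise, one excitatory neuron can fire repeatedly at the same targets and start an avalanche, an event that rewiring hides. For networks whose strongest synapses are recurrent and excitatory, we find the connection probability at which these avalanches take over.

## Introduction

A theory of metastable neural activity should predict which states a circuit can hold and how long it holds them. Classical mean-field theories address the first question by letting synapses vanish as the network grows. The replica-mean-field (RMF) approach of Baccelli and Taillefumier [2] keeps synapses finite. It considers $R$ copies of a circuit and delivers each spike to randomly chosen copies of its targets. As $R\to\infty$, the inputs of each neuron become Poisson processes.

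Yu and Taillefumier [1] developed this approach for exponential Galves–Löcherbach (EGL) neurons, which allow both excitation and inhibition. They found numerically that multiple solutions of the RMF equations match the metastable states of a network without replicas. They also proposed that the transition rates of that network could be extrapolated from a large deviation principle for the replicas. The proposal raises two questions. How long does a replica network stay in a metastable state? And does a network with fixed wiring stay there equally long?

Earlier rigorous work does not answer either question. Convergence of replica networks is known on time scales that do not grow with $R$ [3–5]. Löcherbach and Monmarché [6] proved exponential lower bounds on lifetimes, and asymptotically exponential exit laws, for fully connected neurons with vanishing synapses. On random graphs, again with vanishing interactions, Agathe-Nerine [7] proved that subcritical Hawkes networks are stable for polynomial times. Coppini, Dietert and Giacomin [8] showed that diffusions on such graphs have the same finite-time large deviations as on the complete graph. Runaway firing in models with exponential intensities was studied by approximation and simulation in [11].

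Here we answer both questions in the sparse-firing regime. Each neuron has many synapses of order one, but fires so rarely that it receives only a few spikes per relaxation time. This is the regime of the first-order RMF equation of [1]. We study the exit time $T$ from a *well*, meaning a box of firing rates that contains a stable RMF solution and no other trap.

Our first result is that a wired network with connection probability $p$ behaves like $R=1/p$ replicas, if it is purely inhibitory or has a dead time. In both networks $\log T\sim VR$, with the same barrier $V$.

Our second result concerns the unmodified EGL model, when its strongest synapse $\mu$ is excitatory and lies within a population. A neuron of degree $d$ fires $m$ times in a row with probability about $d^{-m}$. Under fixed wiring, this multiplies the intensities of the same $d$ targets by $e^{\mu m}$. A burst of $\mu^{-1}\log R$ spikes therefore releases as many spikes as the whole network normally emits in one relaxation time. When $R=N^{o(1)}$, we prove that $\log T$ is asymptotically the smaller of $VR$ and the cost of this burst. When $R$ exceeds $d$, the burst must be relayed, and each relay shortens it by a factor of order $\log d$. For $d=N^{\alpha+o(1)}$ with $1/\alpha$ not an integer, this gives $\log T\asymp(\log N)^{\lceil1/\alpha\rceil}$. The exponent is the diameter of the random graph [12].

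The main difficulty is that over such long times the state of the network depends on its wiring in every detail. We therefore use only properties of the graph that hold for all spike histories at once. They reduce the population activity to a nonlinear Hawkes process, as long as bursts remain small. The finite-time large deviations of that process are of the type found by Gao and Zhu [9], and we pass to exit times by the method of Freidlin and Wentzell [10].

We first define the networks and their RMF dynamics. We then give the reduction to a Hawkes process, prove the two theorems, and discuss their scope. Auxiliary proofs are in S1 Appendix.

## Modeling and theory

### Dynamics of interest

#### Wired networks and replica networks

There are $K$ populations $\mathcal P_1,\dots,\mathcal P_K$ of $N=dR$ neurons each. We write $n=KN$, $p=1/R$ and $L=\log d$. A neuron $u\in\mathcal P_i$ has a potential $x_u$ and fires with intensity
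$$\lambda_u=\frac{h_i}{d}\,e^{x_u},\qquad h_i>0.\tag{1}$$
Between spikes, $\dot x_u=-x_u$. When $v\in\mathcal P_j$ fires, $x_v$ is reset to $0$, and the potential of each target $u\in\mathcal P_i$ jumps by $\mu_{ij}\in\mathbb R$. This is the EGL model of [1], with a common relaxation time as the unit of time and with excitabilities absorbed into the weights. We put $\mu=\max_{i,j}\mu_{ij}$.

We compare three networks.

- In the **wired network**, $u$ is a target of $v$ if $A_{uv}=1$. The $A_{uv}$, $u\ne v$, are independent Bernoulli($p$) variables drawn once, and $A_{uu}=0$.
- The **wired network with dead time** is the same, except that a neuron cannot fire for a fixed time $\Delta>0$ after each of its spikes.
- The **replica network** consists of $R$ copies of a fully connected circuit with $d$ neurons per population. Each spike reaches one copy of every other neuron of the circuit, chosen uniformly and independently.

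The parameters $K,h_i,\mu_{ij},\Delta$ are fixed, and
$$R\to\infty,\qquad \frac{\log d}{\log N}\to\alpha\in(0,1].\tag{2}$$
In particular $\log n=O(L)$. We write *whp* for "with probability tending to one", over both wiring and dynamics. Constants $C$ do not depend on $N$ and may change from line to line.

#### Population activity

The *trace* of a set of spikes at time $t$ is $\sum e^{-(t-s)}$, summed over its spike times $s\le t$. Let $\xi_v(t)$ be the trace of the spikes of $v$. The filtered rate of population $j$ is $y_j=p\sum_{v\in\mathcal P_j}\xi_v$.

We record the history of the populations in a vector $\zeta=(\zeta_j)$ of finite measures on $[0,1]$. Given measures $m_j$ on the time axis, it evolves by
$$\zeta_j(t)(f)=e^{-t}\zeta_j(0)\big(f(e^{-t}\cdot)\big)+\int_{(0,t]}e^{-(t-s)}f\big(e^{-(t-s)}\big)\,m_j(ds).\tag{3}$$
For a network, $\zeta(0)=0$ and $m_j$ gives mass $p$ to each spike of $\mathcal P_j$. Thus $y_j$ is the total mass of $\zeta_j$. Distances between states are measured in the bounded-Lipschitz norm.

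### Development of the replica prediction

#### RMF dynamics and their barrier

A neuron that receives Poisson inputs with history $\zeta$ has a shot-noise potential. Its law $\pi_i(\zeta)$ has characteristic function $\psi_i(\zeta,\cdot)$, and the mean of $h_ie^x$ under this law is $\Lambda_i(\zeta)$, where
$$\psi_i(\zeta,\omega)=\exp\sum_j\int\frac{e^{\mathrm i\omega\mu_{ij}r}-1}{r}\,\zeta_j(dr),\qquad \Lambda_i(\zeta)=h_i\exp\sum_j\int\frac{e^{\mu_{ij}r}-1}{r}\,\zeta_j(dr).$$

A *path* is a solution of (3) with $m_j=\beta_j(t)\,dt$ and $\beta_j\ge0$. Its *cost* is
$$I=\sum_i\int\ell\big(\beta_i(t),\Lambda_i(\zeta(t))\big)\,dt,\qquad \ell(\beta,\lambda)=\beta\log\frac\beta\lambda-\beta+\lambda .$$
Paths of zero cost are the *RMF trajectories*. Constant rates $\beta$ correspond to the state $\zeta[\beta]=(\beta_j\,dr)$. This state is stationary exactly when
$$\beta_i=h_i\exp\sum_jw_{ij}\beta_j,\qquad w_{ij}=\int_0^1\frac{e^{\mu_{ij}r}-1}{r}\,dr.\tag{4}$$
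This is the first-order RMF equation of [1], with the same effective weights. The classical mean-field equation has $\mu_{ij}$ in place of $w_{ij}$.

Fix a solution $\beta^*$ of (4), and let $\zeta^*=\zeta[\beta^*]$. Fix a bounded box $D=\prod_i(y_i^-,y_i^+)$ containing $\beta^*$, with all $y_i^-\neq0$. A negative $y_i^-$ imposes no constraint. The set $\mathcal Z$ of states with $y\in\bar D$ is compact. The **barrier** is
$$V=\inf\{I:\ \text{paths that start at }\zeta^*\text{ and reach }y\notin D\}.$$

#### Wells and lifetimes

We call $(\beta^*,D)$ a **well** if $\zeta^*$ is asymptotically stable for the RMF dynamics and the following holds. Equation (4) has finitely many solutions in $\bar D$, and they can be numbered $\beta^0=\beta^*,\beta^1,\dots,\beta^J$ so that:

1. every RMF trajectory that stays in $\mathcal Z$ converges to some $\zeta[\beta^k]$;
2. for each $k\ge1$, there are states of $\mathcal Z$ arbitrarily close to $\zeta[\beta^k]$ whose trajectories reach $y\notin D$ or converge to some $\zeta[\beta^l]$ with $l<k$.

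Every stable solution has a well, and wells may extend beyond a saddle.

**Proposition 1.** *The pair $(\beta^*,D)$ is a well in each of the following cases.*

*(a) The state $\zeta^*$ is asymptotically stable and $D$ is small enough. Asymptotic stability holds if the matrix $(\beta_i^*|w_{ij}|)$ has spectral radius less than one.*

*(b) Ignition. Here $K=1$, $\mu>0$ and $eh_1w_{11}<1$. The rate $\beta^*$ is the smaller solution of (4), and $D=(-1,y^+)$ with any $y^+>\beta^*$.*

*(c) Rivalry. Here $K=2$, $h_1=h_2=h$, $\mu_{11}=\mu_{22}=0$, $\mu_{12}=\mu_{21}<0$ and $h|w_{12}|>e$. The solution $\beta^*$ is the one with $\beta_1^*>\beta_2^*$. The box is $D=(-1,y_1^+)\times(-1,y_2^+)$, with any $y_1^+>\beta_1^*$ and $y_2^+\in(\beta_2^*,\beta_1^*)$.*

We prepare each network by a period of Poisson firing. All potentials vanish at time $0$. Until $t_0=\log R$, the intensity (1) is replaced by $\beta_i^*/d$, with dead times respected. The **lifetime** $T$ is the first time at which some $y_i\ge y_i^+$, or at which $t\ge t_0$ and some $y_i\le y_i^-$.

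By Doob's inequality on unit intervals, $T>t_0$ whp and $\zeta(t_0)\to\zeta^*$ in probability. Put $M=1+\sum_iy_i^+$. Up to time $T$,
$$\|\xi(t)\|_1\le MR,\quad\text{and each unit interval contains at most }eMR\text{ spikes.}\tag{5}$$

## Analytical methods

This section gives a criterion under which a network has the lifetime predicted by $V$. The statements in Results can be read without it.

### Exit times of approximate Hawkes processes

**Lemma 2.** *Let $(\beta^*,D)$ be a well and let $\epsilon_R\to0$. Let $Z=Z'+Z''$ be a $K$-variate point process without simultaneous points. Drive (3) by $m=Z/R$, from a state that tends to $\zeta^*$ in probability, and let $\tilde T$ be the exit time of $y$ from $D$. Suppose that up to $\tilde T$:*

- *$Z'_i$ has intensity $R\tilde\lambda_i(t)$, with $|\tilde\lambda_i(t)-\Lambda_i(\zeta(t^-))|\le\epsilon_R$;*
- *$Z''$ has at most $\epsilon_RR$ points in each unit interval.*

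*Then $0<V<\infty$, and $R^{-1}\log\tilde T\to V$ in probability.*

### Properties of the wiring

For $r>0$ and $c\in(0,1)$, let $\Phi=\Phi_{r,c}$ equal $e^{rx}$ until it reaches $d^c$, and continue along its tangent afterwards. It is convex and increasing, and $\min(e^{rx},d^c)\le\Phi(x)\le e^{rx}$.

**Lemma 3.** *Let $X_1,\dots,X_m$, with $m\le n$, be nonnegative and either independent or negatively associated. Suppose that $\mathbb Ee^{\omega X_v}\le C_\omega$ for every $\omega>0$. For fixed $r,c,\epsilon,\omega$ and large $N$,*
$$\mathbb P\Big(\sum_v\Phi(X_v)>Cm\Big)\le e^{-md^{-c}},\qquad \mathbb P\Big(\sum_v(X_v-\epsilon L)^+>\epsilon RL\Big)\le e^{-\omega RL}.$$

If $\alpha=1$, put $g=\theta=0$. If $1/\alpha$ is not an integer, put $g=\lceil1/\alpha\rceil-2$ and $\theta=1/\alpha-1-g\in(0,1)$. In both cases
$$R=d^{\,g+\theta+o(1)}.$$

Let $\deg_S(v)$ be the number of targets of $v$ in a set $S$. Let $\mathcal B(z)$ be the set of neurons reachable from $z$ in at most $g$ steps, including $z$. For $z\in\mathcal P_1$, let $Q_z$ be the set of endpoints of walks of length $g+1$ from $z$ within $\mathcal P_1$. A directed path $z=u_0,\dots,u_{g+1}$ is *isolated* if $z$ has no in-neighbor in $\mathcal B(z)$ and, for $k\ge1$, the only in-neighbor of $u_k$ in $\mathcal B(z)$ is $u_{k-1}$.

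**Lemma 4.** *Fix $b\ge1$ and $r,c,\epsilon$. The following hold whp, the last two whenever $g$ is defined.*

**(W1)** *Every neuron has $(1+o(1))d$ in-neighbors and $(1+o(1))d$ targets in each population. Moreover $\|A-p\mathbf 1\mathbf 1^\top\|^2\le dL^2$.*

**(W2)** *For all $\xi\in[0,b]^n$ with $\|\xi\|_1\le MR$,*
$$\sum_v\Phi((A\xi)_v)\le CN,\qquad\sum_v((A\xi)_v-\epsilon L)^+\le\epsilon RL.$$
*If $R\le d^{1-2c}$, then also $\sum_vA_{uv}\Phi((A\xi)_v)\le Cd$ for all $u$.*

**(W3)** *For every set $S$ with $|S|\le\sqrt R$, the numbers $n_k=\#\{v:\deg_S(v)\ge k\}$ satisfy*
$$\sum_{k\ge1}n_k\min(1,R^{k/4}/n)\le C|S|L/\log R.$$

**(W4)** *The entries of $A^k$ are at most $C$ for $k\le g+1$. Those of $A^{g+2}$ are at most $Cd^{g+1}/R$.*

**(W5)** *For $z\in\mathcal P_1$ and $v\notin\mathcal P_1$, we have $\deg_{Q_z}(v)\le Cd^{g+1}/R$. All but $o(Nd^{g+1})$ of the paths of length $g+1$ in $\mathcal P_1$ are isolated.*

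From now on we fix a wiring with these properties.

### The Poisson hypothesis under fixed wiring

Let $O(t)$ be an adapted, right-continuous set of neurons, none of them in dead time. A spike of $u$ at time $t$ is *ordinary* if $u\in O(t^-)$, and *extra* otherwise. Put $f_u=d\lambda_u\mathbf 1_{\{u\in O\}}$.

We call the network **tame up to $H$** if $O$ and a constant $q>1$ can be chosen so that whp, uniformly for $t\le T\wedge H$:

- **(T1)** all but $o(N)$ neurons belong to $O(t)$;
- **(T2)** $\sum_uf_u^q\le CN$;
- **(T3)** each unit interval contains $o(R)$ extra spikes.

**Proposition 5.** *Suppose that the network is tame up to a deterministic time $H\le e^{CR}$. Then whp, uniformly for $t_0\le t\le T\wedge H$, the empirical law of the potentials in $\mathcal P_i$ is within Lévy distance $o(1)$ of $\pi_i(\zeta(t))$, and*
$$\frac1R\sum_{u\in O(t)\cap\mathcal P_i}\lambda_u(t)=\Lambda_i(\zeta(t))+o(1).\tag{6}$$
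*If $(\beta^*,D)$ is a well, there is a random time $\tilde T$ such that $R^{-1}\log\tilde T\to V$ in probability and $T\wedge H=\tilde T\wedge H$ whp.*

*Proof.* Stop at the first failure of tameness. Fix $\Omega>0$ and put $\varphi(t,\omega)=N^{-1}\sum_{u\in\mathcal P_i}e^{\mathrm i\omega x_u(t)}$. If there is no spike in $(s,t]$, then $\varphi(t,\omega)=\varphi(s,\omega e^{-(t-s)})$.

When $v\in\mathcal P_j$ fires at time $s$, the increment of $\varphi$ is
$$p(e^{\mathrm i\omega\mu_{ij}}-1)\big(\varphi(s^-,\omega)+e_s(\omega)\big),\qquad e_s(\omega)=\frac1d\sum_{u\in\mathcal P_i}(A_{uv}-p)e^{\mathrm i\omega x_u(s^-)},$$
plus a reset term. In the replica network, $A_{uv}$ here denotes the routing of this spike. The reset term is at most $N^{-1}\min(2,C|\omega|R)$ in modulus, since $|x_v|\le CR$ by (5).

For $|a|=1$, both $1+p(a-1)$ and $e^{p(a-1)}$ have modulus at most one, and they differ by at most $Cp^2|a-1|^2$. Telescoping over the spikes, and using (5) and Cauchy–Schwarz, gives
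$$\int_{-\Omega}^{\Omega}|\varphi(t,\omega)-\psi_i(\zeta(t),\omega)|\,d\omega\le C_\Omega\Big(p+\frac{\log R}{d}+p\sum_{s\le t}e^{-(t-s)/2}\|e_s\|\Big).\tag{7}$$
Here $\|\cdot\|$ is the norm of $L^2(-\Omega,\Omega)$, and always $\|e_s\|\le C_\Omega$.

Call a spike *skewed* if $\|e_s\|>d^{-1/4}$. In a wired network, (W1) shows that at any moment at most $C_\Omega NL^2d^{-1/2}$ neurons could fire a skewed spike. In the replica network, a variance computation shows that each spike is skewed with conditional probability at most $C_\Omega d^{-1/2}$. By (T2) and Hölder's inequality, ordinary skewed spikes have total intensity at most $Rd^{-c'}$ in both cases, for some $c'>0$.

A given unit interval therefore contains more than $R/\sqrt L$ of them with probability at most $e^{-c'R\sqrt L/2}$. This is summable over the $e^{CR}$ intervals. Together with (T3), it shows that the right side of (7) is $o(1)$ whp, uniformly in $t$. We may then let $\Omega$ grow slowly with $N$.

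Take any sequence of states satisfying these bounds. Along a subsequence, $\zeta$ converges to some $\zeta_\infty$, and the characteristic functions converge almost everywhere. The empirical laws then converge weakly to $\pi_i(\zeta_\infty)$. By (T1), the neurons outside $O$ do not affect the limit. By (T2), $e^x$ is uniformly integrable over the others. This proves the first assertion and (6).

Finally, let $Z'$ and $Z''$ count the ordinary and extra spikes after $t_0$. At time $H$, or at the first failure of (6) or (T3), freeze $Z''$ and continue $Z'$ with intensity exactly $R\Lambda(\zeta)$. Lemma 2 applies to the resulting process. ∎

## Results

### Replica barriers in wired networks

**Theorem 1.** *Assume (2), and let $(\beta^*,D)$ be a well. Then $0<V<\infty$, and*
$$\frac{\log T}{R}\to V\quad\text{in probability}$$
*for each of the following networks:*

*(i) the replica network;*

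*(ii) the wired network, if all $\mu_{ij}\le0$;*

*(iii) the wired network with dead time, for weights of any signs.*

The barrier depends on neither $\alpha$ nor $\Delta$, and $R$ may grow arbitrarily slowly with $N$.

We first introduce some notation, which also serves for Theorem 2. Suppose $\mu>0$. Let $\hat x_u\ge x_u^+$ be the potential that $u$ would have, given the same spikes, if every weight were $\mu$. Then $d\lambda_u\le\bar he^{\hat x_u}$, where $\bar h=\max_i\max(h_i,\beta_i^*)$. Let $X_u$ be the trace of the spikes received by $u$, so that $X=A\xi$ in a wired network. Each input is erased by at most one reset, so
$$\hat x_u(t)+\sum_{s\le t:\ u\text{ fires at }s}e^{-(t-s)}\hat x_u(s^-)=\mu X_u(t).\tag{8}$$
This identity also holds separately for the contribution of any class of inputs.

*Proof of Theorem 1.* By Proposition 5, it suffices to prove tameness up to $H=e^{(V+1)R}$. By (5), only $O(R)=o(N)$ neurons are in dead time at any moment. If $\mu\le0$, take for $O$ all the other neurons. Tameness is then immediate, and this covers (ii).

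Suppose $\mu>0$. We claim that for each $\epsilon>0$, whp and for all $t\le T\wedge H$,
$$\sum_u\Phi_{2\mu,1/2}(X_u)\le CN,\qquad\sum_u(X_u-\epsilon L)^+\le\epsilon RL.\tag{9}$$
In case (iii) we have $\xi_v\le(1-e^{-\Delta})^{-1}$, so this is (W2).

In case (i), draw the routing of the $l$-th spike of the network in advance, for every neuron of the circuit. Let $a_{u,l}$ indicate that $u$ is selected. By (5), after $m$ spikes,
$$X_u\le\sum_{k=0}^{m-1}e^{1-k/(eMR)}a_{u,m-k}.$$
These upper bounds are negatively associated in $u$ [13], and all their exponential moments are bounded. Lemma 3 and a union bound over $m\le e^{CR}$ give (9).

Let $O$ consist of the neurons outside dead time with $\hat x_u\le L/4$. The first bound in (9) gives (T2) with $q=2$, and it gives (T1) by Markov's inequality. If $u$ fires $k\ge1$ extra spikes in $(t-1,t]$, then $\mu X_u(t)\ge kL/(4e)$ by (8). For small $\epsilon$, the second bound in (9) therefore limits the number of extra spikes in this interval to $C\epsilon R$. This proves (T3). ∎

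### Bursts and the failure of the replica prediction

**Theorem 2.** *Assume (2), and let $(\beta^*,D)$ be a well. Consider the wired network without dead time, and suppose that $\mu_{11}=\mu>0$. The other weights may have any signs.*

*(a) If $\alpha=1$, then*
$$\frac{\log T}{\min\{VR,\ \mu^{-1}\log N\log R\}}\to1\quad\text{in probability.}$$

*(b) If $1/\alpha$ is not an integer, there are constants $0<c_-<c_+$ such that whp*
$$c_-(\log N)^{\lceil1/\alpha\rceil}\le\log T\le c_+(\log N)^{\lceil1/\alpha\rceil}.$$

The two terms in (a) cross at $R\sim\log N\log\log N/(\mu V)$. In (b), the replica network with the same parameters has $\log T=N^{1-\alpha+o(1)}$.

We prove the upper bounds by constructing a burst. We then prove that nothing cheaper destroys tameness.

#### A single neuron can cause an exit

We show that from any configuration at a time in $[t_0,T)$, the network exits within three time units with probability at least
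$$\exp\big(-(1+\delta+o(1))\mu^{-1}L\log R\big)\ \text{ in case (a)},\qquad\exp(-CL^{g+2})\ \text{ in case (b)}.\tag{10}$$
Here $\delta\in(0,1/2)$ is arbitrary. By the Markov property, this gives $\log T\le(1+2\delta)\mu^{-1}L\log R$ whp in case (a), and the upper bound in (b).

We will use the following consequence of (5). If the total intensity stays much larger than $R$ for a fixed time, unless an exit occurs, then an exit occurs with probability $1-o(1)$.

**The final stage.** Suppose that $Q\subset Q_z$ has at least $d^{g+1}/2$ neurons. Suppose that in each of them, inputs from $\mathcal P_1$ currently contribute at least $a$ to the potential, where
$$d^ge^{(1-\eta)a}/R\to\infty\quad\text{for some fixed }\eta\in(0,1).\tag{11}$$
During the next $\eta$ time units, and before $T$, at most $eMR=o(d^{g+1})$ of them fire. By (W5) and (5), inputs from outside $\mathcal P_1$ lower the sum of their potentials by at most $Cd^{g+1}$. So at each moment at least $d^{g+1}/4$ of them have potential at least $(1-\eta)a-C$. By (11), an exit follows with probability $1-o(1)$.

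**The starting point.** With probability $1-o(1)$, within one time unit either an exit occurs or the total intensity falls to $R^2$ or less. At that moment all potentials are at most $3\log n$. By (W1) and (5), we also have $\sum_ux_u^-\le CN$.

**Case (a).** Choose $z\in\mathcal P_1$ with $x_z\ge-C$, and let $m=\lceil(1+\delta)\mu^{-1}\log R\rceil$. Require that the next $m$ spikes of the network all come from $z$, each within a time $R^{-4}$ of the preceding step.

Meanwhile the total intensity is at most $e^{\mu m}(R^2+CR)\le R^4$. Each requirement is thus met with conditional probability at least $R^{-4}/(Cd)$. Since $\log R=o(L)$, the product of these probabilities is as in (10). The final stage applies with $Q=Q_z$, $a=(1-o(1))\mu m$ and $\eta=\delta/4$.

**Case (b).** Only $O(N/L)$ neurons have potential below $-L$. By (W1) and (W5), some $z\in\mathcal P_1$ starts at least $d^{g+1}/2$ isolated paths in $\mathcal P_1$ that avoid these neurons. Isolation implies that their endpoints are distinct and lie outside $\mathcal B(z)$.

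Let $\Theta=C_1\log n$, with a large constant $C_1\ge6$, and let $m=\lceil(4L/\mu)(4\Theta/\mu)^g\rceil$. Impose the following rules repeatedly, stopping at $T$ if it comes first.

- If some potential exceeds $2\Theta$, require the next spike to occur within time $e^{-\Theta}$, from a neuron with potential above $\Theta$.
- Otherwise, if $z$ has fired fewer than $m$ times, require the next spike to come from $z$ within time $e^{-3\Theta}$. If $z$ has fired $m$ times, stop.

There are $O(R)$ steps, of total duration $O(Re^{-\Theta})$. A step of the first kind fails with probability $O(ne^{-\Theta})$. A step of the second kind succeeds with probability at least $e^{-4\Theta}$, provided that $z$ has received no input since the start.

We claim that only neurons of $\mathcal B(z)$ fire. Suppose this holds before the current spike. Then $z$ has received no input. By (W4), every neuron has at most $C_2$ in-neighbors in $\mathcal B(z)$, for a constant $C_2$. Each spike of a neuron other than $z$ uses at least $\Theta/(2\mu)$ inputs received since the start.

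Let $m_k$ be the largest spike count, including the current spike, among neurons at distance at least $k$ from $z$. Then $m_k\le(2\mu C_2/\Theta)m_{k-1}$ for $k\ge1$, and $m_0\le m$. Hence $m_{g+1}\le CL/\Theta$, with $C$ independent of $C_1$. For large $C_1$ this is less than one, which proves the claim. The rules are therefore obeyed with probability at least $\frac12e^{-4\Theta m}=e^{-O(L^{g+2})}$.

After a spike of $z$, no neuron fires twice before the next spike of $z$. Indeed, the first one to do so would have received at most $C_2$ inputs in between. So no potential ever exceeds $3\Theta$.

Along one of the chosen paths, $u_k$ receives input only from $u_{k-1}$. It starts at or above $-L$, loses at most $3\Theta$ per spike and $o(1)$ through the leak, and ends at or below $2\Theta$. Its number of spikes therefore satisfies
$$3\Theta\,m(u_k)\ge\mu\,m(u_{k-1})-L-2\Theta-1.$$
By induction, $m(u_k)\ge\mu\,m(u_{k-1})/(4\Theta)$ for $1\le k\le g$. Hence $m(u_g)\ge4L/\mu$. The endpoints have not fired, so the final stage applies with $a=3L$ and $\eta=1/2$. This proves (10).

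#### Smaller bursts leave the network tame

In case (a), fix $\delta\in(0,1/2)$ and put
$$B=(1-\delta)\mu^{-1}L\log R,\qquad q^2=1+\delta^2.$$
In case (b), put $\delta=1/2$, $q^2=2$ and $B=c_0L^{g+2}$, with a small constant $c_0$ chosen below. We prove that the network is tame up to $H=e^B$.

Set
$$m_*=(1+\delta)B/L,\qquad q_1=\frac{q^2}{q-1}\ge4,\qquad c=\frac{1-\theta}{8}.$$
Choose $0<\gamma<\min(\delta/10,c/q_1)$, with also $\gamma<\theta/2$ in case (b). Fix an integer $b>2/\alpha$.

Let $O(t)$ consist of the neurons with $\hat x_u(t)\le\gamma L$ that have fired fewer than $b$ ordinary spikes in $(t-1,t]$. Write $\xi=\xi^o+\xi^e$ for the traces of ordinary and extra spikes. Then $\xi^o\le2b$.

An extra spike is *hot* if it is fired at $\hat x_u>\gamma L$, and is a *repeat* otherwise. We label the extra spikes in chronological order.

- A hot spike gets label $k+1$ if $k\in\{0,\dots,g-1\}$ is the least label whose inputs contribute at least $\gamma L/(4g)$ to $\hat x_u$.
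- All other extra spikes get label $0$ and are called *seeds*.

Let $\xi^{(k)}$ be the vector of traces of label $k$. Let $\rho_u=(Af)_u/d$ be the rate of ordinary input to $u$. Define $\sigma$ as the minimum of $T$, $H$ and the first time at which
$$\|\xi^{(0)}\|_1>m_*\quad\text{or}\quad\max_u\rho_u>C_*.$$
The constant $C_*$ is chosen in Step 2. All estimates below hold up to and including $\sigma$.

**Step 1: the network is tame until $\sigma$.** By (8), $\xi^{(k+1)}\le CL^{-1}A\xi^{(k)}$. Hence $\xi^{(k)}\le CL^{-k}A^k\xi^{(0)}$. It follows that $\|\xi^e\|_1\le Cd^gm_*=o(R)$, which is (T3). By (W4), also
$$\mu(A\xi^{(g)})_u\le Cm_*/L^g\le\gamma L/4.\tag{12}$$
The last inequality holds in case (a) because $m_*=o(L)$. In case (b) it fixes the choice of $c_0$.

Put
$$E_v=\min\big(e^{\mu(A\xi^e)_v},d^\gamma\big),\qquad F_v=\min\big(e^{\mu(A\xi^o)_v},d^\gamma\big).$$
We claim that, uniformly in $u$,
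$$\sum_vA_{uv}\big(E_v^{q^2}-1\big)=o(d).\tag{13}$$
By (W4), $(A^2\xi^e)_u\le Cm_*d^{g+1}/R$.

In case (a), $(A\xi^e)_v\le m_*+1$. Convexity gives $E_v^{q^2}-1\le Ce^{q^2\mu m_*}(A\xi^e)_v/m_*$, and $e^{q^2\mu m_*}=R^{1-\delta^4}$. So the sum in (13) is $O(dR^{-\delta^4})$.

In case (b), convexity gives $E_v^2-1\le Cd^{2\gamma}(A\xi^e)_v$. So the sum is at most $d^{1-\theta+2\gamma+o(1)}$. This proves (13).

Now $f_v\le\bar hE_vF_v$, and Young's inequality gives
$$(E_vF_v)^q\le E_v^{q^2}+F_v^{q_1}\le E_v^{q^2}+\Phi_{\mu q_1,c}\big((A\xi^o)_v\big).\tag{14}$$
Summing (13) over $u$, and using (W1) and (W2), we get $\sum_v(E_vF_v)^q\le CN$. This is (T2), with a constant independent of $C_*$.

A neuron with $\hat x_v>\gamma L$ has $E_vF_v\ge d^\gamma$, so there are $o(N)$ such neurons. At most $eMR$ neurons are excluded from $O$ by their spike count. This proves (T1).

**Step 2: the input rates stay bounded.** If $g=0$, then (13), (14) and the last part of (W2) bound all $\rho_u$ by a constant independent of $C_*$. Take $C_*$ larger than this constant.

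Suppose $g\ge1$. Put $r=4e\mu$, $c_1=e^r-1$, $\phi(x)=\min(e^{rx},d^c)$ and
$$\bar\rho_v(s)=\int_0^se^{-(s-s')}\rho_v(s')\,ds'.$$
For a neuron $u$ and an integer $t$, consider the process
$$\mathcal M(s)=\frac1d\sum_vA_{uv}\,\phi\big(e^{-(t-s)}(A\xi^o(s))_v\big)\exp\big(-c_1e^{-(t-s)}\bar\rho_v(s)\big),\qquad s\le t\wedge\sigma.$$
Since $\phi(x+a)\le(1+c_1a)\phi(x)$ for $a\in[0,1]$, this is a supermartingale. It starts below $2K$.

The entries of $A^2$ are bounded, so the jumps of $\mathcal M$ are $O(d^{c-1})$. Its predictable quadratic variation is $O(d^{2c-1})$. Recall Freedman's inequality [15]: a martingale started at zero, with jumps at most $a$ and predictable quadratic variation at most $v$, reaches $1$ with probability at most $e^{-1/(2(a+v))}$. Thus $\mathcal M$ exceeds $2K+1$ with probability at most $e^{-\sqrt d}$. Whp this happens for no $u$ and no $t\le H+1$.

Taking $t=\lceil s\rceil$, we obtain $\sum_vA_{uv}F_v^4e^{-c_1\bar\rho_v}\le(2K+1)d$. Moreover,
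$$f_v\le\bar h\big(E_v^2+F_v^4e^{-c_1\bar\rho_v}+e^{c_1\bar\rho_v}\big).$$
With (13), this gives
$$\rho_u\le C_0+\frac{C_0}{d}\sum_vA_{uv}e^{c_1\bar\rho_v},\tag{15}$$
where $C_0$ does not depend on $C_*$.

We now use expansion to shrink the set of neurons with large input rate until it is empty. By (T2), $\bar f=N^{-1}\sum_vf_v\le\Gamma_1-1$ for a constant $\Gamma_1$ independent of $C_*$. Define
$$\Gamma_{k+1}=C_0+C_0\big(2Ke^{c_1(\Gamma_k+1)}+1\big),\qquad a_k=\sup_{s\le\sigma}\#\{u:\rho_u(s)>\Gamma_k\}.$$
We have $\rho-\bar f\mathbf 1=(A-p\mathbf 1\mathbf 1^\top)f/d$ and $\|f\|_2^2\le CNd^\gamma$. So (W1) gives $a_1\le Nd^{-1/2}$.

Suppose $a_k\le Nd^{-k/2}$. Since $\rho_v\le C_*$ before $\sigma$, the set $Q=\{v:\bar\rho_v(s)>\Gamma_k+1\}$ has at most $C_*a_k$ elements. By (W1), all but $O(L^2a_k/d)$ neurons have at most $de^{-c_1C_*}$ in-neighbors in $Q$. For those neurons, (15) gives $\rho_u\le\Gamma_{k+1}$. Hence $a_{k+1}\le Nd^{-(k+1)/2}$.

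Consequently $a_k=0$ for a fixed $k>2/\alpha$. Choose $C_*=\Gamma_k+1$. Whp, the input rates do not cause the stop at $\sigma$.

**Step 3: ordinary inputs rarely accumulate.** We show that for each $\epsilon>0$, whp and for all $t\le\sigma$,
$$\sum_u\big((A\xi^o)_u-\epsilon L\big)^+\le\epsilon B.\tag{16}$$
If $R\le\sqrt L$, the left side vanishes by (5). So assume $R>\sqrt L$.

If (16) fails, consider the neurons that contribute to the sum, keeping only $\lceil B/L\rceil$ of them if there are more. This gives a nonempty set $S$ with $|S|\le\lceil B/L\rceil\le\sqrt R$ and
$$\sum_v\deg_S(v)\,\xi^o_v\ge\tfrac\epsilon2\big(L|S|+B\big).$$
Let $k_1=\lceil4\log n/\log R\rceil$. By (W3), $\sum_v(\deg_S(v)-k_1)^+=o(L|S|)$. Since $\xi^o\le2b$, we conclude that
$$\sum_v\big(\deg_S(v)\wedge k_1\big)\xi^o_v\ge\tfrac\epsilon4\big(L|S|+B\big).\tag{17}$$

For $k\le k_1$, (W3) also gives $n_k/n\le C|S|LR^{-(k-1)/4}\le CR^{3-k/4}$. Let $\nu_k$ be the total ordinary intensity of the neurons with $\deg_S(v)\ge k$. Before $\sigma$, the bound on $\rho$, (T2) and Hölder's inequality give
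$$\nu_k\le\min\Big\{C_*|S|,\ CR\big(R^{3-k/4}\big)^{1-1/q}\Big\}.$$
Hence $\sum_{k\le k_1}\nu_ke^{\omega k}\le C_\omega|S|$ for every fixed $\omega$.

Fix an integer $t$, and let $Y$ be the left side of (17) at time $t$, counting only spikes up to $\sigma$. The exponential supermartingale of a point process, together with $e^{ax}-1\le a(e^x-1)$ for $a\in[0,1]$, yields $\mathbb Ee^{\omega Y}\le e^{C_\omega|S|}$. So (17) occurs during $(t-1,t]$ with probability at most
$$\exp\Big(C_\omega|S|-\frac{\omega\epsilon}{4e}\big(L|S|+B\big)\Big).$$
For large $\omega$, the sum of these bounds over $S$ and $t\le H+1$ tends to zero. This proves (16).

**Step 4: there are few seeds.** Fix $W$ so large that $(1+\delta/2)/(1-e^{-W})<1+\delta$.

Suppose that a window of length $W$ contains at least $m$ repeats, fired by $j$ distinct neurons. Then these neurons fire at least $m+jb$ spikes with $\hat x\le\gamma L$, within a window of length $W+2$ that ends at an integer. Such spikes have intensity at most $\bar hd^{\gamma-1}$ per neuron. For a given window, the probability is therefore at most
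$$\sum_{j\ge1}n^j\big(Cd^{\gamma-1}\big)^{m+jb}\le\big(Cd^{\gamma-1}\big)^m.$$
For $m=\lceil(1+\delta/4)B/L\rceil$, this is $o(e^{-B})$. So whp every window before $H$ contains at most $(1+\delta/4)B/L$ repeats.

Now consider a hot seed. The labels below $g$ contribute at most $\gamma L/4$ to its potential. By (12), so does label $g$. Ordinary inputs therefore contribute at least $\gamma L/2$. By (8), a neuron that fires $k\ge1$ hot seeds in $(t-W,t]$ has
$$\mu(A\xi^o(t))_u\ge ke^{-W}\gamma L/2.$$
With $\epsilon$ small enough, (16) limits the number of hot seeds in this window to $\delta B/(4L)$.

Each window thus contains at most $(1+\delta/2)B/L$ seeds. By the choice of $W$, we get $\|\xi^{(0)}\|_1<m_*$. Hence $\sigma=T\wedge H$ whp, and Step 1 gives tameness up to $H$.

**End of the proof of Theorem 2.** Apply Proposition 5 with horizon $\min(e^B,e^{(V+1)R})$. Whp,
$$\log T\ge\min\{(V-\delta V)R,\ B\}.$$
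Moreover, $\log T\le(V+\delta)R$ whp whenever $(V+\delta)R<B$.

In case (a), combine these bounds with the upper bound from (10), use $L\sim\log N$, and let $\delta\to0$. In case (b), $B=o(R)$ and $g+2=\lceil1/\alpha\rceil$, which gives the lower bound. ∎

## Discussion

### What replicas capture

In the sparse-firing regime, the number of replicas has a physical meaning: it is the inverse connection probability. As long as a wired network is tame, its potentials follow the RMF shot-noise law. Its rates are governed by the finite-size weights $w_{ij}$, and its collective fluctuations have the replica cost. For inhibitory networks and for neurons with a dead time, this confirms the proposal of [1] at the level of exponents.

### What replicas miss

Rerouting scatters the successive spikes of a neuron over different targets, whereas fixed wiring concentrates them. The reset prevents the finite network from exploding, but it does not prevent one neuron from firing many times in quick succession. Theorem 2 shows that under recurrent excitation this effect determines the lifetime well before $R$ becomes a power of $N$. A dead time changes neither the RMF dynamics nor $V$. Yet in the regime of Theorem 2(b), it raises $\log T$ from a power of $\log N$ to a power of $N$.

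### Limitations

Our results concern base rates of order $1/d$, a common relaxation time and Erdős–Rényi wiring. They do not cover states in which each neuron fires at a rate of order one, where the higher-order reset corrections of [1] matter. We obtain logarithmic asymptotics and no prefactors. In Theorem 2(b) the two constants do not match, and integer values $1/\alpha\ge2$ are not treated. Finally, $T$ is an exit time, and we make no claim about where the network settles after a burst.

## Supporting information

### S1 Appendix. Proofs of the auxiliary results

#### Proof of Lemma 2

**Finite times.** Truncate $\log\Lambda$ outside $\{\sum_jy_j\le M\}$, so that it is bounded and Lipschitz. After $\tilde T$, freeze $Z''$ and set $\tilde\lambda=\Lambda$.

On an interval $[s,s+t_1]$, change the intensities of $Z'$ to $R$. Under the new measure, $Z'$ is a Poisson process independent of the past. So $Z'/R$ satisfies a large deviation principle in the weak topology, with speed $R$ and good rate function $\sum_i\int\ell(\beta_i,1)\,dt$.

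The logarithm of the density of the original measure is $R\,[G+o(1)(1+|m|)]$. Here $m=Z'/R$, $|m|$ is its total mass, and
$$G=\sum_i\Big(\int\log\Lambda_i(\zeta(t^-))\,m_i(dt)-\int(\Lambda_i(\zeta(t))-1)\,dt\Big).$$
In this formula $\zeta$ is driven by $m$ alone, since $Z''$ moves the state by $o(1)$.

The functional $G$, and the path $\zeta$ in the uniform norm, are continuous in $(\zeta(s),m)$ at every atomless $m$. Also $|G|\le C(1+|m|)$. Varadhan's lemma [16] therefore gives the large deviation upper and lower bounds for $\zeta$, with rate $I$. They hold conditionally on the past, and uniformly for $\zeta(s)$ in the compact set $\mathcal Z$.

**Perturbing a path.** Run the same rates $\beta(t)$ from two states at distance $\eta$. By (3), the two paths remain within $e^{-t}\eta$ of each other. While one of them stays in $\mathcal Z$, the integrals of $\beta$ over unit intervals are bounded. So the two costs differ by at most $C\eta$, whatever the duration.

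If $y$ is within a small distance $\eta$ of the complement of $D$, one can leave $\bar D$ at cost $C\eta$. It suffices to set the relevant $\beta_i$ equal to $2y_i^+$ or to $0$ for a time $O(\eta)$.

Let $U(\zeta)$ be the infimum of the costs of reaching $y\notin D$ from $\zeta$. It follows that $U$ is finite and Lipschitz on $\mathcal Z$, and that it is also the infimum of the costs of leaving $\bar D$. Note that $U(\zeta^*)=V$.

**Positivity.** By asymptotic stability, there are a closed ball around $\zeta^*$ and a time $t_1$ with the following property. All RMF trajectories from the ball stay in $D$ and lie in the ball of half the radius at time $t_1$. By compactness and lower semicontinuity of $I$, all paths from the ball whose cost on $[0,t_1]$ is below some $c'>0$ stay in $D$ and end in the ball. Iterating gives $V\ge c'$.

**Upper bound.** Call a state *free* if, for every $\eta>0$, some path from it of cost less than $\eta$ either leaves $\bar D$ or is within $\eta$ of $\zeta^*$ at an integer time. By the perturbation estimates, the free states form a closed set. A state is free if its RMF trajectory reaches $y\notin D$ or converges to a free state.

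Induction on $k$ in the definition of a well shows that each $\zeta[\beta^k]$ is free. Hence every state of $\mathcal Z$ is free, and $U\le V$. By compactness, for each $\eta>0$ there is a fixed time within which the process exits with probability at least $e^{-R(V+\eta)}$, from any state. Thus $\log\tilde T\le R(V+2\eta)$ whp.

**Lower bound.** Let $\mathcal N_k$ be the open $\eta$-ball around $\zeta[\beta^k]$, and count visits only at integer times. There is an integer $t_1$ such that every path of length $t_1$ in $\mathcal Z$ that visits no $\mathcal N_k$ costs more than $V+1$. Otherwise we could extract pieces of growing length and vanishing cost. Their limit would be an RMF trajectory in $\mathcal Z$ that visits no $\mathcal N_k$, contrary to the definition of a well.

Since every state is free, there is also a fixed time within which the process exits or visits $\mathcal N_0$ with probability at least $e^{-\eta R}$. Hence whp, before $\tilde T\wedge e^{RV}$, the process visits $\bigcup_k\mathcal N_k$ at least every $t_1+1$ time units, and visits $\mathcal N_0$ at least every $e^{2\eta R}$ time units.

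Suppose that it exits before $e^{R(V-\delta)}$. Start from its last visit to $\mathcal N_0$ and follow it to the next ball visited. Skip to the last visit to that ball, and continue in the same way. This gives at most $J+1$ legs, disjoint in time and of length at most $t_1+1$. The last leg ends with the exit.

A leg from $\mathcal N_k$ to $\mathcal N_l$ has conditional probability at most
$$\exp\big(-R\,[U(\zeta[\beta^k])-U(\zeta[\beta^l])-C\eta]\big).$$
For the last leg, the second value of $U$ is replaced by $0$. The product of these bounds telescopes to at most $e^{-R(V-C\eta)}$. There are at most $Ce^{R(V-\delta)}e^{2J\eta R}$ choices of balls and times. Taking $\eta$ small compared with $\delta$ completes the proof. ∎

#### Proof of Lemma 3

The variable $Y=d^{-c}\Phi(X_v)$ is at most $1+rX_v$. Hence
$$\mathbb Ee^Y\le1+\mathbb E[Ye^Y]\le1+ed^{-c}C_{2r}.$$
Also, for every $\omega'$,
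$$\mathbb Ee^{\omega'(X_v-\epsilon L)^+}\le1+C_{\omega'+1/\epsilon}/d.$$
Both functions of $X_v$ are increasing. So the expectation of their product over $v$ is at most the product of the expectations. Markov's inequality gives both claims, the second on taking $\omega'=2\omega/\epsilon$. ∎

#### Proof of Lemma 4

**(W1).** The degree bounds are Chernoff bounds. The matrix Bernstein inequality [14] gives $\|A-\mathbb EA\|=O(\sqrt{d\log n}+\log n)$ whp.

**(W2).** The admissible vectors $\xi$ lie in the convex hull of the $e^{O(RL)}$ vectors $b\mathbf 1_S$ with $|S|\le\lceil MR\rceil$. All the sums in question are convex in $\xi$. For each such vector, the $(A\xi)_v$ are independent and have bounded exponential moments. Apply Lemma 3 and a union bound. For the last assertion, first condition on row $u$ of $A$, and note that $d^{1-c}\gg RL$.

**(W3).** Put $\chi(j)=\sum_{k=1}^j\min(1,R^{k/4}/n)$ and $\omega=\frac18\log R$. Since $\mathbb P(\deg_S(v)\ge k)\le R^{-k/2}$,
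$$\mathbb Ee^{\omega\chi(\deg_S(v))}-1\le\sum_{k\ge1}R^{-k/2}\,\omega\,\frac{R^{k/4}}{n}\,R^{k/8}\le\frac Cn.$$
The columns of $A$ are independent. So $\omega\sum_v\chi(\deg_S(v))$ exceeds $3|S|\log n$ with probability at most $Cn^{-3|S|}$. Sum over nonempty $S$.

**(W4).** The first assertion is trivial for $g=0$. For $g\ge1$ we count extensions, in the spirit of [17]. An *ear* of a subgraph is a directed path or cycle of length at most $g+1$ whose ends are in the subgraph, and whose edges and interior vertices are new. Requiring an ear multiplies the expected number of copies of a subgraph by $O(d^{g+1}/N)=d^{-\theta+o(1)}$. So for a large constant $s$, whp no pair of vertices can be extended by $s$ successive ears.

Start from a pair $\{z,v\}$ and add ears until none is left. A walk of length at most $g+1$ from $z$ to $v$ that used a new edge would contain a further ear, after erasing loops. So all these walks lie in a subgraph with boundedly many edges, and their number is bounded.

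It follows that $(A^{g+2})_{uz}$ is at most $C$ times the number of in-neighbors of $u$ within distance $g+1$ of $z$. Delete the edges into $u$, and take the union of the balls of radius $g+1$ around $z$ and $u$. This set contains the original ball around $z$, is independent of row $u$, and has $O(d^{g+1})$ elements. Since $d^{g+1}/R$ is polynomially large, a Chernoff bound gives the second assertion.

**(W5).** The set $Q_z$ has $O(d^{g+1})$ elements and depends only on edges within $\mathcal P_1$. A Chernoff bound gives the first assertion. For $g=0$ every path is isolated. For $g\ge1$, a path that is not isolated has an ear, so the expected number of such paths is $Nd^{g+1}d^{-\theta+o(1)}$. Markov's inequality concludes the proof. ∎

#### Proof of Proposition 1

**(a)** Along any path, $\beta=\dot y+y$. Integration by parts in (3) shows that if $|y-\beta^*|\le\eta$ at all times, then $\|\zeta(t)-\zeta^*\|\le C\eta+Ce^{-t}$. So every RMF trajectory confined to a small box enters the basin of $\zeta^*$.

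For the stability criterion, put $k_{ij}(s)=e^{\mu_{ij}e^{-s}}-1$. An RMF trajectory satisfies
$$\log\frac{\beta_i(t)}{\beta_i^*}=\sum_j\int_0^tk_{ij}(t-s)\big(\beta_j(s)-\beta_j^*\big)\,ds+O\big(e^{-t}\|\zeta(0)-\zeta^*\|\big).$$
The kernels decay exponentially, and $\int|k_{ij}|=|w_{ij}|$. Under the spectral condition, this equation is a contraction near $\beta^*$ in a supremum norm weighted by $e^{\epsilon t}$ and by a suitable positive vector. Asymptotic stability follows.

**(b) and (c).** In (b) there are two solutions, with $w_{11}\beta<1$ and $w_{11}\beta>1$ respectively.

In (c), write $w=|w_{12}|$. There is one symmetric solution, and it has $w\beta_1>1$. The asymmetric solutions are given by
$$w\beta_{1,2}=\frac{se^{\pm s}}{\sinh s},\qquad\log(hw)=\log\frac{s}{\sinh s}+s\coth s.$$
The last expression increases from $1$ to $\infty$ for $s>0$. So there is exactly one pair of asymmetric solutions, and they satisfy $w\sqrt{\beta_1\beta_2}<1$.

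In both cases $\beta^*$ is stable by (a). The set $\bar D$ contains at most one other solution, which we call the saddle.

In both cases we can also write $k_{ij}=\mathsf J_{ij}k$, with $\mathsf J$ symmetric and $k$ positive and strictly decreasing. Extend the rates of an RMF trajectory by constants to negative times. Put $\mathsf u_i=k*\beta_i$ and
$$\mathcal E=\sum_ik*\big(\beta_i\log(\beta_i/h_i)-\beta_i\big)-\tfrac12\mathsf u^\top\mathsf J\mathsf u.$$
We have $\log(\beta_i/h_i)=(\mathsf J\mathsf u)_i+O(e^{-t})$. Differentiation then gives
$$\dot{\mathcal E}=-\sum_i\int_0^\infty|k'(s)|\,\ell\big(\beta_i(t-s),\beta_i(t)\big)\,ds+O(e^{-t}).$$
On a trajectory confined to $\mathcal Z$, the function $\mathcal E$ is bounded, and $\beta$ is Lipschitz for $t>0$. Hence $\beta(t)-\beta(t-s)\to0$, locally uniformly in $s$. All limit points of $\beta(t)$ then solve (4). As there are finitely many solutions, the trajectory converges.

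If the trajectory starts at a state $\zeta[\beta]$ and we extend it by $\beta$, the error terms vanish and $\mathcal E$ is nonincreasing. On constant histories, the Hessian of $\mathcal E$ is a positive multiple of $\operatorname{diag}(1/\beta_i)-(w_{ij})$. At the saddle this matrix has a negative eigenvalue. So there are constant histories arbitrarily close to the saddle with smaller energy. Their trajectories cannot converge to the saddle, and hence they leave $D$ or converge to $\zeta^*$. If the saddle lies on $\partial D$, the second condition in the definition of a well is trivial. ∎
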